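# A Short Proof for Competitive Collaborative Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A community of users can learn which resources are good much faster than a single user can, even when quality changes over time and most of the users lie. Awerbuch and Kleinberg established this by analyzing an algorithm called TrustFilter. Their proof combines a theorem on anytime bandit algorithms with an estimate of expected distances in a graph with random edge lengths. We prove their theorem, for the same algorithm, without either ingredient. Our proof uses two elementary facts, both proved here:

(1) The bandit algorithm Exp3 does almost as well as each of its arms.

(2) A binary tree can be grown greedily in a random graph of large enough degree.

The resulting bound is also stronger. The dependence on the number of coalitions and the logarithm of the time horizon, which were multiplied together, now appear in separate terms.

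## 1 Introduction

> *I always pass on good advice. It is the only thing to do with it.*
> — Oscar Wilde, *An Ideal Husband*

Someone choosing among many restaurants, sellers or file servers cannot afford to try them all, and so relies on other people's experience. But those people may be dishonest, their tastes may differ, and their experience may be out of date. Awerbuch and Kleinberg [5] captured all three difficulties in a multi-agent version of the adversarial bandit problem [2]. Their main theorem concerns the algorithm TrustFilter. It implies that polylogarithmically many rounds suffice to make the average regret small, provided that the honest agents have boundedly many tastes and make up a constant fraction of all agents and resources.

This paper gives a short, self-contained proof of that theorem for the full range of its parameters.

### 1.1 Our approach

In TrustFilter, each agent holds a random list of advisers, which may be agents or resources. Time is divided into epochs. In an epoch of about $K^3$ rounds, the agent uses Exp3 to choose among the first $K$ advisers on its list.

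The analysis in [5] treats all epochs together. An agent's regret against an adviser is then bounded in proportion to the adviser's position on the list. Positions become edge lengths, and one must estimate the expected length of a shortest path in a randomly weighted graph.

We treat one epoch at a time, and allow a different path in each. This helps in two ways.

**The edge lengths disappear.** Within an epoch, the same regret bound holds against all $K$ advisers. We only need to count the edges of a path.

**The sparse case disappears.** Until a typical list contains logarithmically many like-minded agents, the bound to be proved exceeds the length of the epoch, and so holds trivially. After that point, a greedy construction and a union bound produce a short path.

### 1.2 Comparison with existing work

#### 1.2.1 Earlier analyses of TrustFilter

The model, the algorithm and Theorem 2.1 are due to Awerbuch and Kleinberg [5]. Their conference version [4] uses a more complicated subroutine and obtains a weaker bound, and the proof in [5] is the simplest earlier one known to us. It imports the anytime bandit theorem of [8] and extends it to noisy feedback. It then bounds an expected weighted distance in two stages, the first of which tracks the drift of the logarithm of the size of a growing ball.

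We keep two ideas from [5]. The first is to value every adviser on a scale shared by a whole coalition. The second is to add regret inequalities along a path. An unweighted graph with short paths also appears in [5, Section 3.1], in a sketch for a different algorithm with static binary costs and known parameters. Our contribution is to show that an unweighted graph suffices for the general theorem, and that only a crude estimate about it is needed.

#### 1.2.2 Other models of robust collaboration

Awerbuch and Hayes [3] study dynamic regret for honest players with identical valuations. Christiano [6] studies collaborative prediction in which a user observes the loss of every expert. Vial, Shakkottai and Srikant [9] study stochastic bandits with malicious agents. These settings differ from ours in the benchmark, the feedback and the cost model, respectively.

#### 1.2.3 Distances in random graphs

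Frieze and Grimmett [7] study shortest paths with random edge lengths, and Addario-Berry, Balle and Perarnau [1] study the diameter of random digraphs of fixed out-degree. We need none of their results. The technique we do use, growing a tree by revealing edges only as needed, is folklore.

## 2 Statement of the Problem and the Results

There are $n$ agents, forming a set $X$, and $m$ resources, forming a set $Y$. Write

$$V=X\cup Y,\qquad N=n+m,\qquad \beta=N/n,\qquad L=\log_2(2n).$$

A fixed but unknown set $H\subseteq X$ of at least $\alpha n$ *honest* agents follows the algorithm. The other agents behave arbitrarily.

Before each round $t=1,\dots,T$, the agents post messages on a public channel. An adaptive, possibly randomized adversary chooses costs $c_t:X\times Y\to[0,1]$. Each agent $x$ selects a resource $y_t(x)$, pays $c_t(x,y_t(x))$, and observes only that cost.

Let $\mathcal F_t$ be the history before round $t$. It consists of the algorithm's random initialization, all earlier rounds, and the messages posted for round $t$. (The analysis in [5] likewise conditions on the initialization and treats the posted messages as given.) Conditionally on $\mathcal F_t$, the function $c_t$ is independent of the honest agents' random draws in round $t$.

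The set $H$ has a fixed but unknown partition into $k$ *coalitions*. The members of a coalition $S$ are *consistent*: for every $t$ and $y$, the value $\mathbf E[c_t(x,y)\mid\mathcal F_t]$ is the same for all $x\in S$.

The regret of agent $x$ against resource $y$, the total regret, and the normalized regret are

$$R(x,y)=\mathbf E\sum_{t=1}^T\big(c_t(x,y_t(x))-c_t(x,y)\big),\qquad R=\sum_{x\in H}\max_{y\in Y}R(x,y),\qquad \hat R=\frac{R}{\alpha nT}.$$

For $0<\delta\le1$, the convergence time $\tau(\delta)$ is the number of rounds needed to guarantee $\hat R=O(\delta)$. Logarithms inside $O(\cdot)$ are understood to be at least $1$.

### 2.1 Our results

**Theorem 2.1** (Awerbuch and Kleinberg [5, Theorem 2.1]). *TrustFilter satisfies*

$$\hat R=O\left(\frac{\beta}{\alpha}\,k\log(n)\log(T)\,T^{-1/3}\right),\tag{1}$$

$$\tau(\delta)=O\left(\left(\frac{\beta}{\alpha\delta}\right)^3k^3\log^3(n)\log^3\left(\frac{\beta k\log n}{\alpha\delta}\right)\right).\tag{2}$$

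We deduce this from a sharper bound for each agent.

**Theorem 2.2.** *For every coalition $S$, agent $x\in S$, resource $y\in Y$ and horizon $T\ge1$, TrustFilter satisfies*

$$R(x,y)\le L\,T^{2/3}\left(11\sqrt{\ln T}+75\,\frac{N}{|S|}\right).$$

## 3 The Algorithm TrustFilter

### 3.1 Intuition

In an epoch with $K$ advisers, an agent loses about $K^2$ relative to any one of them. Suppose that a chain of at most $L$ advisers leads from $x$, through its own coalition $S$, to $y$. Then $x$ loses about $LK^2$ relative to $y$.

Without such a chain, $x$ may lose the entire epoch, about $K^3$. This has probability $O(NL/(|S|K))$, so its expected contribution is again a multiple of $K^2$. The last epoch, in which $K^2\approx T^{2/3}$, dominates the sum.

### 3.2 The bandit subroutine

For $K=1,2,4,\dots$, *epoch $K$* consists of the $7K^3$ rounds with $K^3\le t<8K^3$. In epoch $K$, each honest agent runs a fresh copy of Exp3 [2] on the arms $1,\dots,K$. This schedule is the algorithm ABA of [8].

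For $K=1$, Exp3 plays its only arm. For $K\ge2$, it maintains weights $w_t(i)$, initially $1$, with sum $W_t$. It draws an arm $i_t$ from the distribution

$$\pi_t(i)=(1-\gamma)\frac{w_t(i)}{W_t}+\eta,\qquad\text{where }\eta=\gamma/K.$$

After observing a cost $z_t\in[0,1]$, it sets

$$\hat r_t(i)=\frac{(1-z_t)\mathbf 1[i=i_t]}{\pi_t(i)},\qquad w_{t+1}(i)=w_t(i)\,e^{\eta\hat r_t(i)}.$$

The parameter $\gamma$ is left implicit in [5]. We use the standard tuning of [2] for $7K^3$ rounds, namely $\gamma=\sqrt{\ln K}/(\kappa K)$ with $\kappa=\sqrt{7(e-1)}$.

The next lemma is the usual calculation from [2]. We include it so that the reader can check that adaptive and noisy costs need no separate treatment.

**Lemma 3.1.** *Let $I$ be an initial segment of epoch $K$, and let $a_t(i)=\mathbf E[z_t\mid\mathcal F_t,\,i_t=i]$. For every arm $i$,*

$$\mathbf E\Big[\sum_{t\in I}\big(z_t-a_t(i)\big)\Bigm|\mathcal F_1\Big]\le 8K^2\sqrt{\ln K}.$$

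*Proof.* Both sides vanish if $K=1$, so let $K\ge2$. We have $(1-\gamma)w_t(i)/W_t\le\pi_t(i)$ and $0\le\eta\hat r_t(i)\le1$. The inequalities $\ln(1+b)\le b$ and, for $0\le b\le1$, $e^b-1\le b+b^2$ give

$$(1-\gamma)\ln\frac{W_{t+1}}{W_t}\le\pi_t(i_t)\big(e^{\eta\hat r_t(i_t)}-1\big)\le\eta(1-z_t)+\frac{\eta^2}{\pi_t(i_t)}.$$

The total weight starts at $K$ and ends at no less than $\exp(\eta\sum_{t\in I}\hat r_t(i))$. Summing over $I$ and dividing by $\eta$, we obtain

$$\sum_{t\in I}\big(\hat r_t(i)-(1-z_t)\big)\le\frac{\ln K}{\eta}+\sum_{t\in I}\Big(\gamma\hat r_t(i)+\frac{\eta}{\pi_t(i_t)}\Big).$$

Given $\mathcal F_t$, the mean of $\hat r_t(i)$ is $1-a_t(i)\le1$, and the mean of $\eta/\pi_t(i_t)$ is $\eta K=\gamma$. The expectation in the lemma is therefore at most

$$\frac{K\ln K}{\gamma}+14\gamma K^3=\Big(\kappa+\frac{14}{\kappa}\Big)K^2\sqrt{\ln K}\le8K^2\sqrt{\ln K}.\qquad\square$$

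### 3.3 The algorithm TrustFilter

Fix a resource $y_0$. At initialization, each honest agent $x$ creates a list $g_x(1),g_x(2),\dots$. The first entry is $y_0$. All other entries of all lists are independent and uniform in $V$. In round $t$, agent $x$ does the following, where $\pi_t$ comes from its own copy of Exp3.

1. It posts the distribution $p_t(x,\cdot)$ of $g_x(i)$ for $i\sim\pi_t$. If any agent fails to post a distribution on $V$ with positive mass at $y_0$, its message is read as the point mass at $y_0$. Honest messages are unaffected, since $\pi_t(1)>0$.
2. It considers the random walk that steps from each agent $u$ according to $p_t(u,\cdot)$ and stops on reaching a resource. Let $q_t(v,y)$ be the probability that the walk started at $v$ stops at $y$.
3. It draws $i_t\sim\pi_t$, selects $y_t(x)\sim q_t(g_x(i_t),\cdot)$, and reports the cost $z_t=c_t(x,y_t(x))$ to Exp3.

Each step of the walk reaches $y_0$ with probability at least $\min_{u\in X}p_t(u,y_0)>0$. Hence the walk stops almost surely, and each $q_t(v,\cdot)$ is a probability distribution. Step 3 samples the first step of the walk from $x$ and then its endpoint. So, given $\mathcal F_t$, the resource $y_t(x)$ has distribution $q_t(x,\cdot)$.

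### 3.4 Analysis of Algorithm TrustFilter

*Proof of Theorem 2.2.* Fix $S$, $x$ and $y$. Consider an epoch $K\le T^{1/3}$, and let $I$ be the set of its rounds up to time $T$. For $v\in V$, define

$$f_t(v)=\sum_{y'\in Y}q_t(v,y')\,\mathbf E[c_t(x,y')\mid\mathcal F_t],\qquad F(v)=\mathbf E\Big[\sum_{t\in I}f_t(v)\Bigm|\mathcal F_1\Big].$$

Then $0\le F(v)\le7K^3$.

By consistency, $f_t$ is unchanged if $x$ is replaced by any $u\in S$. Given $\mathcal F_t$, the draws of $u$ are independent of $c_t$. So the expected cost of $u$ in round $t$ is $f_t(u)$, and its expected cost upon drawing arm $i$ is $f_t(g_u(i))$. Also, $f_t(y)=\mathbf E[c_t(x,y)\mid\mathcal F_t]$.

It follows that the epoch contributes exactly $\mathbf E[F(x)-F(y)]$ to $R(x,y)$. Moreover, the lists are $\mathcal F_1$-measurable, so Lemma 3.1 says that

$$F(u)-F(g_u(i))\le8K^2\sqrt{\ln K}\qquad(u\in S,\ 1\le i\le K).\tag{3}$$

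Let $G_K$ be the directed graph on $V$ with edges $u\to g_u(i)$ for $u\in S$ and $1\le i\le K$. If $G_K$ has a path of at most $L$ edges from $x$ to $y$, then adding (3) along it gives $F(x)-F(y)\le8LK^2\sqrt{\ln K}$. By Proposition 4.1 below, the probability that there is no such path is at most $8NL/(|S|K)$. Hence

$$\mathbf E[F(x)-F(y)]\le8LK^2\sqrt{\ln K}+7K^3\cdot\frac{8NL}{|S|K}\le LK^2\Big(8\sqrt{\ln T}+56\frac{N}{|S|}\Big).$$

The sum of $K^2$ over the powers of two $K\le T^{1/3}$ is at most $\frac43T^{2/3}$. Adding the contributions of the epochs proves the theorem. $\square$

*Proof of Theorem 2.1.* Sum the bound of Theorem 2.2 over $x\in H$. There are at most $n$ honest agents, and the terms $N/|S|$ add up to $N$ within each coalition. Therefore

$$\hat R\le\frac{L}{\alpha}\big(11\sqrt{\ln T}+75k\beta\big)\,T^{-1/3},$$

which implies (1).

For (2), put $A=3k\beta L/(\alpha\delta)\ge3$. Then (1) gives $\hat R=O(\delta A\log(T)\,T^{-1/3})$. The function $(\ln b)/b$ decreases for $b\ge e$, so every $T\ge(A\ln A)^3$ satisfies

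$$\frac{\ln T}{T^{1/3}}\le\frac{3\ln(A\ln A)}{A\ln A}\le\frac6A.$$

Thus $\hat R=O(\delta)$ for all such $T$, which is (2). $\square$

## 4 A random graph lemma

It remains to find the path. The following statement concerns only the random lists.

**Proposition 4.1.** *Fix a coalition $S$ of size $s$, an agent $x\in S$, a resource $y$, and a power of two $K$. The probability that $G_K$ has no path of at most $L$ edges from $x$ to $y$ is at most $8NL/(sK)$.*

*Proof.* Put $\lambda=sK/(8N)$, so that the claimed bound is $L/\lambda$. We may assume $\lambda>L$, and in particular $K>8$. In each list, mark off two disjoint *blocks* of $K/4$ positions among $2,\dots,K$.

Let $h=\lceil s/2\rceil$. We grow a binary tree of distinct agents $x_1,\dots,x_h\in S$, starting with $x_1=x$. Once $x_j$ has been chosen, call the two blocks of its list $B_{2j}$ and $B_{2j+1}$.

- For $j=2,\dots,h$ in turn, read $B_j$, and let $x_j$ be its first entry in $S\setminus\{x_1,\dots,x_{j-1}\}$.
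- Finally, read all the remaining blocks $B_{h+1},\dots,B_{2h+1}$, and look for $y$.

Stop if any of these $h$ steps fails to find what it seeks. If none fails, then $G_K$ contains an edge from $x_{\lfloor j/2\rfloor}$ to $x_j$ for each $2\le j\le h$, and an edge from some $x_j$ to $y$. This gives a path from $x$ to $y$ with at most $\log_2h+1\le L$ edges.

The agents $x_j$ are distinct, so no block is read twice. Conditionally on the preceding steps, the entries read in a step are therefore independent and uniform in $V$. A step of the first kind reads $K/4$ entries and has at least $s/2$ acceptable values. The final step reads at least $sK/8$ entries and has one acceptable value. Their conditional failure probabilities are at most

$$\Big(1-\frac{s}{2N}\Big)^{K/4}\le e^{-\lambda}\qquad\text{and}\qquad\Big(1-\frac1N\Big)^{sK/8}\le e^{-\lambda},$$

respectively. So some step fails with probability at most $he^{-\lambda}\le e^{L-\lambda}$. This is at most $L/\lambda$, because $be^{-b}$ decreases for $b\ge1$ and $\lambda>L\ge1$. $\square$

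## 5 Open Problems

The argument leaves two questions unanswered.

(1) The factor $\log n$ enters twice, as the depth of the tree and through the union bound. For constant $\alpha$, $\beta$, $k$ and $\delta$, can another algorithm achieve a convergence time independent of $n$?

(2) As in [5], the comparison resource is chosen outside the expectation. This lets us fix $y$ before the lists are drawn. What bound is achievable when each agent is compared with the best resource for the costs that actually occurred?
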